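\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}

\title{Loss rate for a L\'evy process with a periodic lower barrier:\\ a proof by counting crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a L\'evy process $X$ kept by reflection between a bounded periodic lower barrier with uniform phase and a constant upper barrier $K$. For nonlattice $X$ satisfying Cram\'er's condition with exponent $\gamma$ and finite tilted mean, we give a short proof of the asymptotics $l^K\sim De^{-\gamma K}$ of the stationary loss rate, stated by Palmowski and \'Swi\k{a}tek. The proof counts crossings of the unreflected path and applies the key renewal theorem. It gives $D$ as a product of three factors. An example shows that the earlier formula for $D$ is not correct in general.
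\end{abstract}

\section{Introduction}

Let $X$ be a L\'evy process with jump measure $\nu$ and Gaussian coefficient $\sigma^2$. Let $A_t=\varphi(t+U)$, where $\varphi:\R\to[0,a]$ is a c\`adl\`ag function of period $s$, and $U$ is uniform on $[0,s]$ and independent of $X$. For $K>a$ we study the solution of the Skorohod problem
\begin{equation}\label{model}
V_t=V_0+X_t+L^A_t-L^K_t,\qquad A_t\le V_t\le K.
\end{equation}
Here $L^A$ and $L^K$ are nondecreasing and right-continuous. We also regard them as measures on the time axis, carried by $\{t:V_t=A_t\}$ and $\{t:V_t=K\}$ respectively. The loss rate is
\[
l^K=\E L^K_1,
\]
computed in the stationary regime. It measures the work discarded per unit time by a buffer of size $K$ in which an amount $A_t$ is not yet available for service.

Put $\kappa(\alpha)=\log\E e^{\alpha X_1}$. Suppose that $X$ is nonlattice, and that $\kappa(\gamma)=0$ and $\kappa'(\gamma)<\infty$ for some $\gamma>0$. We prove that
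\begin{equation}\label{result}
l^K\sim De^{-\gamma K}\quad(K\to\infty),\qquad D=\kappa'(\gamma)\,C_0\,C_A,
\end{equation}
where $C_0$ is the Cram\'er constant of $X$, and $C_A$ is its analogue for passage over the periodic barrier.

This model is due to Palmowski and \'Swi\k{a}tek \cite{PS}; we use the numbering of their arXiv version. Their main result, Theorem 3.2, asserts the existence of the limit defining $C_A$, the asymptotics $l^K\sim De^{-\gamma K}$, and a four-term formula for $D$. We prove the first two assertions in full, without their smoothness assumptions on $\varphi$. \emph{The formula for $D$ is false as printed, and \eqref{result} replaces it.} Its derivation treats $A_t$ and $dL^A_t$ as independent, although reflection can favour the times when the barrier is high. The same step affects their identity for finite $K$, Theorem 3.1, which we correct separately. Example \ref{example} disproves both printed formulas.

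The proof in \cite{PS} follows the one of Asmussen and Pihlsg{\aa}rd \cite{AP} for constant barriers. It uses the Kella--Whitt martingale, with small and large jumps treated separately, to express $l^K$ through integrals against the stationary law of $V$. The asymptotics of each integral must then be found. Pihlsg{\aa}rd and Glynn \cite{PG} later obtained identities for the regulators directly by stochastic calculus; see also the survey \cite{AAGP}.

We need neither such an identity nor the stationary law. The loss is the integral over $y$ of the number of passages of $y+X$ from the lower barrier to the upper one. For large $K$ only the first passage matters, and its probability is a ruin probability. Apart from basic properties of L\'evy processes, the only result quoted in the proof of \eqref{result} is the key renewal theorem.

The ingredients have earlier sources. For constant barriers, the link between the Skorohod problem and interval crossings is in {\L}ochowski and Ghomrasni \cite{LG}. {\L}ochowski \cite{Lo} proved the corresponding integral formula for truncated variation, and evaluated it for Brownian motion by a geometric series. Lemma \ref{crossings} is a version of that formula with a moving barrier. Lemma \ref{transport} is the mass-transport principle on $\mathbb Z$ \cite[Ch.~8]{LP}, and Lemma \ref{potential} is a form of the classical identity for capacitary measures \cite[Ch.~II]{Be}. Applying the renewal theorem to a smoothed tail is a familiar device \cite{Go}. Here it also yields Cram\'er's estimate for L\'evy processes, due to Bertoin and Doney \cite{BD}.

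Section \ref{sec:pre} proves the three lemmas. Section \ref{sec:main} contains the theorems and the example.

\section{Preliminaries}\label{sec:pre}

Stationarity allows us to extend \eqref{model} to all $t\in\R$, with $X_0=L^A_0=L^K_0=0$. In this section we assume only that $X_t\to-\infty$ a.s.\ as $t\to\infty$. Then $X_t\to+\infty$ as $t\to-\infty$.

For $y\in\R$ put $Z_t=y+X_t$, $T_0=-\infty$ and
\[
S_n=\inf\{t>T_{n-1}:Z_t<A_t\},\qquad T_n=\inf\{t>S_n:Z_t>K\},\qquad n\ge1,
\]
with $\inf\emptyset=\infty$. The time $S=S_1$ is finite. By right-continuity,
\[
Z_{S_n}\le A_{S_n}\le a,\qquad Z_{T_n}\ge K
\]
whenever these times are finite. Hence the finite terms of $S_1,T_1,S_2,\dots$ increase strictly and do not accumulate.

\begin{lem}\label{crossings}
Almost surely, for every bounded interval $J=[r,t)$,
\begin{equation}\label{count}
L^K(J)=\int_\R\#\{n\ge1:T_n\in J\}\,dy.
\end{equation}
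\end{lem}

\begin{proof}
Put $Y=V-X$, so that $V-Z=Y-y$ and $dY=dL^A-dL^K$. We claim that
\begin{equation}\label{order}
V\ge Z\ \text{ on }[S_n,T_n),\qquad V\le Z\ \text{ on }[T_{n-1},S_n).
\end{equation}
The first inequality holds at $S_n$. On $[S_n,T_n)$ we have $Z\le K$, so $L^K$ does not charge the part of this interval where $V<Z$. Suppose that $v$ lies in that part, and let $u=\sup\{w\in[S_n,v]:V_w\ge Z_w\}$. Then $L^K((u,v])=0$, so $V_u<Z_u$. Thus $u>S_n$ and $L^K(\{u\})=0$, whence $V_{u-}<Z_{u-}$. This contradicts the definition of $u$. The second inequality is symmetric; for $n=1$, start from the fact that $Z>K$ in the remote past.

Both sides of \eqref{count} are additive in $J$. Since $V$ is c\`adl\`ag, we may therefore assume that its oscillation on $J$ is less than $K-a$. Then $V$ misses one of the barriers on $J$.

If $V<K$ on $J$, then $L^K(J)=0$. Moreover no $T_n$ lies in $J$, since by \eqref{order} the process $V-Z$ would jump downwards there. So both sides vanish.

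If $V>A$ on $J$, then in the same way $L^A(J)=0$ and no $S_n$ lies in $J$. Hence $J$ contains at most one $T_n$. By \eqref{order}, it contains one if $Y_{t-}<y<Y_{r-}$, and only if $Y_{t-}\le y\le Y_{r-}$. The integral therefore equals $Y_{r-}-Y_{t-}=L^K(J)$.
\end{proof}

Let $\Q=dy\otimes\Pp$, and write $\Q[\,\cdot\,]$ for integration against this $\sigma$-finite measure. Under $\Q$ the pair $(Z,A)$ is stationary. Indeed, $Z_{t+\cdot}=(y+X_t)+(X_{t+\cdot}-X_t)$, the substitution $y\mapsto y+X_t$ preserves $dy$, and $(X_{t+\cdot}-X_t,A_{t+\cdot})$ has the law of $(X,A)$.

\begin{lem}\label{transport}
Let $N$ be a measure on the time axis which is a measurable function of the path $(Z,A)$ and is shifted along with it. Then
\[
\Q\big[N([0,1))\big]=\Q\big[N(\R);\,0\le S<1\big].
\]
\end{lem}

\begin{proof}
By stationarity,
\[
\Q\big[N([0,1));\,-k\le S<1-k\big]=\Q\big[N([k,k+1));\,0\le S<1\big].
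\]
Sum over $k\in\mathbb Z$.
\end{proof}

The lower barrier will enter our formulas through the measure
\[
\mu(dz)=\Q(Z_S\in dz,\ 0\le S<1).
\]
It is carried by $(-\infty,a]$ and does not depend on $K$. For fixed $y$, on the event $\{S\ge0\}$, we may apply the strong Markov property of $X$ at each finite $S_n$, in the filtration generated by $U$ and the whole past of $X$. Define also
\[
W=\sup_{t<0}(A_t-X_t),\qquad G(dx)=\int_0^\infty\Pp(X_t\in dx)\,dt.
\]

\begin{lem}\label{potential}
We have $(\mu*G)(dy)=\Pp(W>y)\,dy$. In particular, $\mu\ne0$ and $\sup_v\mu([v,v+1])<\infty$.
\end{lem}

\begin{proof}
For Borel $f\ge0$ take $N(dt)=f(Z_t)\mathbf 1_{\{S<t\}}\,dt$ in Lemma \ref{transport}. The event $S<0$ means $y<W$, so by stationarity the left side is
\[
\Q[f(Z_0);\,S<0]=\int f(y)\Pp(W>y)\,dy.
\]
By the strong Markov property at $S$, the right side is $\iint f(z+x)\,G(dx)\,\mu(dz)$. This proves the identity. It gives $\mu\neq0$ and $\mu([v,v+1])\,G([-1,1])\le3$, where $G([-1,1])>0$ by right-continuity of $X$.
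\end{proof}

\section{Main results}\label{sec:main}

We first compare the loss rate with the ruin probability $\psi(x)=\Pp(\sup_{t\ge0}X_t>x)$. If $X$ drifts to $-\infty$, then $\psi(x)\to0$ as $x\to\infty$.

\begin{thm}\label{bounds}
If $X$ drifts to $-\infty$ and $\psi(K-a)<1$, then
\[
\int\psi(K-z)\,\mu(dz)\ \le\ l^K\ \le\ \frac{1}{1-\psi(K-a)}\int\psi(K-z)\,\mu(dz).
\]
\end{thm}

\begin{proof}
By stationarity, $l^K=\E L^K([0,1))$. Apply Lemma \ref{crossings}, and then Lemma \ref{transport} with $N$ counting the finite times $T_n$. This gives
\[
l^K=\sum_{n\ge1}q_n,\qquad q_n=\Q(0\le S<1,\ T_n<\infty).
\]
By the strong Markov property at $S_n$,
\[
q_n=\Q\big[\psi(K-Z_{S_n});\ 0\le S<1,\ S_n<\infty\big].
\]
Hence $q_1=\int\psi(K-z)\,\mu(dz)$ and $q_{n+1}\le\psi(K-a)\,q_n$.
\end{proof}

Call $X$ \emph{nonlattice} if it does not live on $d\,\mathbb Z$ for any $d>0$. This holds whenever $\nu$ is nonlattice, as is assumed in \cite{PS}. When $\kappa(\gamma)=0$, let $\Pp^\gamma$ be the law of $(U,(X_t)_{t\ge0})$ that has density $e^{\gamma X_t}$ with respect to $\Pp$ up to each time $t$. Passage over the time-reversed stationary barrier is described by
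\[
\tau^A(x)=\inf\{t\ge0:X_t\ge x-\varphi(U-t)\},\qquad B^A(x)=X_{\tau^A(x)}-x.
\]

\begin{thm}\label{main}
Let $X$ be nonlattice, and let $\gamma>0$ satisfy $\kappa(\gamma)=0$ and $\kappa'(\gamma)=\E X_1e^{\gamma X_1}<\infty$. Then the limits
\[
C_A=\lim_{x\to\infty}\E^\gamma e^{-\gamma B^A(x)},\qquad C_0=\lim_{x\to\infty}e^{\gamma x}\psi(x)
\]
exist in $(0,\infty)$, and
\[
\lim_{K\to\infty}e^{\gamma K}l^K=\kappa'(\gamma)\,C_0\,C_A.
\]
\end{thm}

\begin{proof}
Strict convexity of $\kappa$ gives $\kappa'(\gamma)>0$ and $\E X_1\in[-\infty,0)$. So $X$ drifts to $-\infty$ under $\Pp$, and to $+\infty$ under $\Pp^\gamma$.

\textbf{Step 1: the tail of $W$.}
We use the key renewal theorem on the line \cite[Sections XI.1 and XI.9]{Fe}. It states that if $F$ is a probability law with mean $m\in(0,\infty)$, not carried by any $d\,\mathbb Z$, and $h$ is directly Riemann integrable, then
\[
\sum_{n\ge1}\int h(x-u)\,F^{*n}(du)\longrightarrow\frac1m\int_\R h(v)\,dv\qquad(x\to\infty).
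\]
Take
\[
F(du)=e^{\gamma u}\int_0^\infty e^{-t}\,\Pp(X_t\in du)\,dt,\qquad h(v)=e^{\gamma v}\mu((v,\infty)).
\]
Then $F$ is a nonlattice probability law with mean $\kappa'(\gamma)$. Its $n$th convolution power is obtained by replacing $e^{-t}$ with $e^{-t}t^{n-1}/(n-1)!$, so $\sum_{n\ge1}F^{*n}(du)=e^{\gamma u}G(du)$. The function $h$ is a.e.\ continuous and vanishes for $v\ge a$. For $v<a$, Lemma \ref{potential} bounds it by a multiple of $(1+a-v)e^{\gamma v}$. Hence $h$ is directly Riemann integrable, and
\begin{equation}\label{c}
c:=\frac{\gamma}{\kappa'(\gamma)}\int_\R h(v)\,dv=\frac1{\kappa'(\gamma)}\int e^{\gamma z}\mu(dz)\in(0,\infty).
\end{equation}
Integrating the identity of Lemma \ref{potential} over $(x,\infty)$, we obtain
\[
e^{\gamma x}\int_x^\infty\Pp(W>y)\,dy=\int h(x-u)\,e^{\gamma u}G(du)\longrightarrow\frac c\gamma.
\]
For $\delta>0$, monotonicity gives
\[
\frac1\delta\int_x^{x+\delta}\Pp(W>y)\,dy\le\Pp(W>x)\le\Pp(W\ge x)\le\frac1\delta\int_{x-\delta}^x\Pp(W>y)\,dy.
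\]
Multiply by $e^{\gamma x}$, let $x\to\infty$, and then let $\delta\downarrow0$. It follows that both $e^{\gamma x}\Pp(W>x)$ and $e^{\gamma x}\Pp(W\ge x)$ tend to $c$.

\textbf{Step 2: the two constants.}
The process $(-X_{(-t)-})_{t\ge0}$ is a copy of $(X_t)_{t\ge0}$ independent of $U$. Almost surely $X$ and $A$ have no common jump and no jump at $0$. Therefore $W$ has the law of $\sup_{t\ge0}(X_t+\varphi(U-t))$, and
\[
\Pp(W>x)\le\Pp(\tau^A(x)<\infty)\le\Pp(W\ge x).
\]
Changing measure at $\tau^A(x)$, which is finite $\Pp^\gamma$-a.s., we get
\[
\E^\gamma e^{-\gamma B^A(x)}=e^{\gamma x}\,\Pp(\tau^A(x)<\infty)\longrightarrow c.
\]
Thus $C_A=c$. In the case $\varphi\equiv0$ we have $\Pp(W>x)=\psi(x)$, so Step 1 also gives the existence of $C_0\in(0,\infty)$.

\textbf{Step 3: the loss rate.}
The function $e^{\gamma x}\psi(x)$ is bounded on $\R$, because it converges at $+\infty$ and $\psi\le1$. By \eqref{c} and dominated convergence,
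\[
e^{\gamma K}\int\psi(K-z)\,\mu(dz)\longrightarrow C_0\int e^{\gamma z}\mu(dz)=\kappa'(\gamma)\,C_0\,C_A.
\]
Since $\psi(K-a)\to0$, Theorem \ref{bounds} finishes the proof.
\end{proof}

The proof of \eqref{result} is now complete. What follows relates it to the statements in \cite{PS}.

\begin{rem}
In \cite{PS} the limit $C_A$ is written as $\E^\gamma e^{-\gamma B^A(\infty)}$ for some random variable $B^A(\infty)$. Any positive finite limit has this form, but one can also take $B^A(\infty)$ to be the weak limit of $B^A(x)$. For this we quote the classical overshoot theorem: for a nonlattice L\'evy process with finite positive mean, the overshoot $O_x$ at first passage above $x$ converges weakly, as $x\to\infty$, to a variable $O_\infty$ with no atoms in $(0,\infty)$. See \cite[Lemmas 2 and 3]{BS}, and \cite[Section VIII.2]{As} for the compound Poisson case.

Let $f$ be bounded and continuous, and put $g(x)=\E^\gamma f(B^A(x))$ for $x\in\R$. Since $\tau^A(\cdot)$ is monotone and $X$ is c\`adl\`ag, $g$ has one-sided limits everywhere, and so has at most countably many discontinuities. Choose a continuity point $b>a$. The process $X$ passes above $x-b$ no later than $\tau^A(x)$, and the phase of the barrier at that moment is uniform and independent of $X$. The strong Markov property gives
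\[
g(x)=\E^\gamma g(b-O_{x-b})\longrightarrow\E^\gamma g(b-O_\infty).
\]
Convergence for every bounded continuous $f$ implies that $B^A(x)$ has a weak limit $B^A(\infty)$. As $B^A(x)\ge-a$, we get $C_A=\E^\gamma e^{-\gamma B^A(\infty)}$.
\end{rem}

Next we correct the identity for finite $K$, using the stochastic calculus approach of Pihlsg{\aa}rd and Glynn \cite{PG}. For $0\le z\le x\le K$ let
\[
\varphi_K(x,w,z)=w^2-\big((z-x-w)^+\big)^2-\big((x+w-K)^+\big)^2.
\]
This is the kernel used in \cite{PS}. It satisfies $0\le\varphi_K\le\min(w^2,2K|w|)$.

\begin{prop}\label{finiteK}
If $\int_1^\infty w\,\nu(dw)=\infty$, then $l^K=\infty$. If $\E|X_1|<\infty$, then
\[
2(K-\E A_0)\,l^K=2\,\E X_1\,(\E V_0-\E A_0)+\sigma^2+\E\int\varphi_K(V_0,w,A_0)\,\nu(dw)+R_K,
\]
where
\[
R_K=2\,\E\int_{(0,1]}(A_t-\E A_0)\,dL^A_t-\E H,\qquad H=\sum_{0<t\le1}\big((A_t-V_{t-})^+\big)^2.
\]
\end{prop}

\begin{proof}
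The first claim follows from $\Delta L^K_t\ge(\Delta X_t-K)^+$. For the second, recall that $V=A$ on the carrier of $L^A$ and $V=K$ on that of $L^K$. With $Y=V-X$, integration by parts over $(0,1]$ gives
\[
V_1^2-V_0^2=2\int V_{t-}\,dX_t+2\int A_t\,dL^A_t-2KL^K_1+\sigma^2+\sum\big((\Delta X_t)^2-(\Delta Y_t)^2\big).
\]
Since $X$ and $A$ have no common jump, the sum equals $\sum\varphi_K(V_{t-},\Delta X_t,A_{t-})-H$. The sum of the $\varphi_K$ terms and the stochastic integral are integrable. So is therefore $2KL_1^K-2\int A_t\,dL^A_t+H$. Because $A\le a<K$ and $L^A_1=L^K_1+V_1-V_0-X_1$, it follows that $L^K_1$, $L^A_1$ and $H$ are integrable. Now take expectations, using stationarity, the compensation formula and $\E L^A_1=l^K-\E X_1$.
\end{proof}

Theorem 3.1 of \cite{PS} is this identity without the term $R_K$.

\begin{ex}\label{example}
We take a case of \cite[Example 3.1]{PS}. Let $X_t+t$ be a compound Poisson process of rate $1$ with exponential jumps of mean $1/2$, and let $\varphi(t)=t\bmod1$. Then
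\[
\kappa(\alpha)=\frac{\alpha}{2-\alpha}-\alpha,\qquad\gamma=\kappa'(\gamma)=1,\qquad\E X_1=-\tfrac12,\qquad\psi(x)=\tfrac12e^{-x}\quad(x\ge0).
\]
Thus $C_0=1/2$ and $D=C_A/2$.

Let $X$ attain its maximum $M$ over $[0,\infty)$ at time $\rho$. The variable $\eta=\varphi(U-\rho)$ is uniform on $[0,1]$ and independent of $X$. Just after time $\rho+\eta$ the function $\varphi(U-\cdot)$ has limit $1$, while $X_{\rho+\eta}\ge M-\eta$. Therefore
\[
\sup_{t\ge0}\big(X_t+\varphi(U-t)\big)\ge M+\max(\eta,1-\eta).
\]
By Steps 1 and 2 above, $C_A\ge\frac12\E e^{\max(\eta,1-\eta)}=e-\sqrt e$. Hence
\[
D\ge\tfrac12(e-\sqrt e)>0.53.
\]
On the other hand, formula (18) of \cite{PS} reduces here to
\[
\frac{e-1}{2}+C_A\int_0^\infty(e^x-1)\int_x^\infty(1-e^{w-x})\,2e^{-2w}\,dw\,dx=\frac{e-1-C_A}{2}<0.33.
\]
The value $(e-1)/4<0.43$ given in \cite[Example 3.1]{PS} is also too small. One could read the barrier in their definition of $B^A$ as the average over the phase, a constant, instead of the barrier with random phase. Then $C_A$ in the last display becomes $\sqrt e/2$, and the result is still below $0.45$. For $\varphi\equiv0$, their formula and \eqref{result} agree: both give $1/4$.

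Finally, $R_K>0$ for every $K>1$. Indeed, $A$ has no upward jumps and $X$ has no downward jumps, so $H=0$ and $L^A$ is continuous. When $A$ drops to $0$ we have $V\ge1$, and $V$ decreases at rate at most $1$. So $V\ge1-A>A$ as long as $A<1/2$. Consequently $L^A$ is carried by $\{A>1/2\}$, while $\E A_0=1/2$ and $\E L^A_1=l^K+1/2>0$. Thus Lemma 2.4 of \cite{PS}, which states that $\E\int_0^1A_t\,dL_t^A=\E A_0\,\E L_1^A$, fails in this example, and so does their Theorem 3.1.
\end{ex}

\end{document}
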